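# Inter-Simplicial Locality on Random Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

On a complex of order $K$, a simplicial complex convolutional neural network (SCCNN) is expected to carry information between all orders within $K$ layers. We ask when this holds for the odd nonlinearities that orientation equivariance requires. On a pure complex, data on any order below $K$ does reach all other orders. Data on the $K$-simplices instead undergoes an all-or-nothing transition. Include each $K$-simplex on $n$ vertices with probability $n^{-\alpha}$, for non-integer $\alpha$, and let
$$\alpha_K=\min_{m\in\{1,2,\dots\}}\Big(\frac{K+1}{m}+\frac{m-1}{2}\Big)\sim\sqrt{2K}.$$
If $\alpha>\alpha_K$, then with high probability the node output is exactly zero for all depths, widths, filters and weights. If $\alpha<\alpha_K$, then with high probability a single-feature $\tanh$ network reaches the nodes in $K$ layers, and its outputs span every signal space at a depth independent of $n$. We also find the threshold for each intermediate order. Without filters on the inter-simplicial projections, the $K$-layer exponent drops from $\alpha_K$ to $2$.

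## 1 Introduction

Data on a simplicial complex (SC) often lives on one order while predictions are needed on another. For example, one may observe signals on groups and want representations of their members. Linear simplicial filters cannot bridge two orders, since consecutive incidence matrices multiply to zero. The accepted remedy is to place a nonlinearity between them (Schaub et al., 2021; Roddenberry et al., 2021). On this basis, Yang & Isufi (2023) state that the inter-simplicial locality of their SCCNN covers the whole SC once there are $K$ layers.

They also show that the SCCNN is orientation equivariant when its nonlinearity $\sigma$ is odd. The two properties can conflict. On a single triangle, an odd $\sigma$ satisfies $\sigma(\mathbf B_2\mathbf x)=\mathbf B_2\sigma(\mathbf x)$, so the nodes receive nothing. We therefore ask: *how rich must an SC be before information actually crosses it?* Our answer has four parts.

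1) *Symmetry analysis:* We find invariant subspaces that confine a top-order signal at every depth. They come from local symmetries and need no automorphism of the SC.

2) *Propagation analysis:* We give combinatorial rules under which a single-feature SCCNN isolates individual simplices. They settle the question for inputs below the top order.

3) *Threshold analysis:* For top-order inputs on random SCs, we determine the critical exponent for reaching each order. One configuration of about $\sqrt{2K}$ simplices decides whether the node outputs vanish or span the whole node space.

4) *Role of the filters:* At depth $K\ge3$, filtering the projections between orders lowers the critical density by a polynomial factor. This separates the SCCNN from the network of Bunch et al. (2020).

## 2 Background

**Simplicial Complex.** A $k$-simplex is a set of $k+1$ vertices. Its *faces* have one vertex fewer and its *cofaces* one vertex more. Throughout, $K\ge2$ is fixed and the SC $\mathcal S$ is *pure*: it consists of a family $\mathcal F$ of $K$-simplices and their nonempty subsets. The number of cofaces of a simplex $t$ is
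$$\deg t=\Big|\bigcup\{F\in\mathcal F:F\supseteq t\}\Big|-|t|.\tag{1}$$

**Algebraic Representations.** Fix reference orientations. Signals of order $k$ are vectors in $\mathbb R^{N_k}$, with basis vectors $\mathbf e_s$ indexed by the $k$-simplices. We write $\mathbf B_k$ for the boundary matrix from order $k$ to order $k-1$. The lower and upper Laplacians are $\mathbf L_{k,\mathrm d}=\mathbf B_k^\top\mathbf B_k$ and $\mathbf L_{k,\mathrm u}=\mathbf B_{k+1}\mathbf B_{k+1}^\top$. The entrywise product is $\odot$.

**SCCNNs.** Layer $l$ of the network of Yang & Isufi (2023) is
$$\mathbf x_k^l=\sigma\big(\mathbf H^l_{k,\mathrm d}\mathbf B_k^\top\mathbf x^{l-1}_{k-1}+\mathbf H^l_k\mathbf x_k^{l-1}+\mathbf H^l_{k,\mathrm u}\mathbf B_{k+1}\mathbf x_{k+1}^{l-1}\big),\tag{2}$$
with undefined terms omitted. Here $\mathbf H^l_{k,\mathrm d}$ is a polynomial in $\mathbf L_{k,\mathrm d}$, $\mathbf H^l_{k,\mathrm u}$ is a polynomial in $\mathbf L_{k,\mathrm u}$, and $\mathbf H_k^l$ is a sum of one polynomial of each kind. Their coefficients are the weights. In the multi-feature version, each preactivation sums such expressions over the previous features.

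**Random Complexes.** In $\mathcal S_K(n,p)$, each $(K+1)$-subset of $\{1,\dots,n\}$ belongs to $\mathcal F$ independently with probability $p$. This is the SC generated by a random hypergraph (see Cooley et al., 2016), as a coauthorship complex is generated by author lists. We take $p=cn^{-\alpha}$ with constants $c,\alpha>0$. "With high probability" (whp) refers to $n\to\infty$.

## 3 Inter-Simplicial Locality

Unless stated otherwise, the input is supported on order $K$ and is zero elsewhere. Our negative results cover all SCCNNs with odd nonlinearities.

**Definition 3.1 (Silent Order).** Order $k$ is *silent* if $\mathbf x_k^l=\mathbf 0$ for every top-order input, odd $\sigma$, layer $l$, number of features, choice of filter degrees and choice of weights.

Our positive results need only a small network. The *basic SCCNN* is (2) with one feature, filters of degree one, and a $\sigma$ that is odd, real analytic and not a polynomial, such as $\tanh$. An input on a single order is *generic* if its entries are linearly independent over $\mathbb Q$. Almost every input is generic.

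**Definition 3.2 (Reached and Resolved).** Fix a generic input. Let $\mathcal W_k^l$ be the linear span of the outputs $\mathbf x_k^l$ of the basic SCCNN over all weights. For a top-order input, order $k$ is *reached on time* if $\mathcal W_k^{K-k}\ne\{\mathbf 0\}$. A $k$-simplex $s$ is *resolved at layer $l$* if $\mathbf e_s\in\mathcal W_k^l$.

By analyticity, $\mathcal W_k^l\neq\{\mathbf 0\}$ means that the output is nonzero for almost all weights. If all $k$-simplices are resolved, then $N_k$ parallel basic SCCNNs and a linear readout can map the input to any target of order $k$. Every positive statement below holds simultaneously for all admissible $\sigma$ and all generic inputs.

### 3.1 Related Works

**NNs on SCs.** Schaub et al. (2021) introduced extended simplicial locality. Roddenberry et al. (2021) tied the related notion of simplicial awareness to $\mathbf B_1\sigma(\mathbf B_2\,\cdot)\neq\mathbf 0$. These works show that a nonlinearity can couple distant orders, without determining on which SCs it does. Later analyses bound over-squashing (Taha et al., 2025), track leakage between Hodge subspaces within one order (Liao et al., 2026), or study how activations mix irreducible representations on graphs (Shayestehfar, 2026). We know of no earlier threshold for transmission between orders.

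**Invariant Subspaces.** Nijholt & DeVille (2022) study symmetries and anti-synchrony subspaces for odd dynamics on one order of an SC. The subspaces of Section 4 are of this kind, but extend across orders. Using analyticity to make one feature suffice follows an idea of Amir et al. (2023) and Bravo et al. (2024).

**Random Structures.** Our merging argument adapts the method of Aizenman & Lebowitz (1988) from bootstrap percolation. The closest probabilistic analogue is Slivken (2014), on the Hamming torus. It also has a finite sequence of critical exponents, sequentially built critical configurations and a Poisson limit. The dynamics here is different: it involves cancellation, and rule R2 below is not monotone in $\mathcal F$. Appendix C.5 follows the approach to colour refinement on random graphs begun by Babai et al. (1980). It must manage with less information, since a Laplacian does not count edges inside a colour class.

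## 4 Symmetry Analysis

For a nonempty $C\subseteq\mathcal F$, let $\langle C\rangle$ be the SC it generates and $V(C)$ its vertex set. Define its *core*, *drop* and *region* by
$$\kappa(C)=\bigcap_{F\in C}F,\qquad d(C)=K+2-|\kappa(C)|,\qquad \Lambda(C)=\{t\in\langle C\rangle:|\kappa(C)\setminus t|\le1\}.$$
Every simplex in $\Lambda(C)$ has order at least $K-d(C)$.

**Definition 4.1.** A partition of $\mathcal F$ is *separated* if its classes have pairwise disjoint regions. It is *sealed* if $\Lambda(C)\cap\langle C'\rangle=\emptyset$ for all distinct classes $C,C'$.

**Proposition 4.2 (Confinement).** *Consider any SCCNN with odd $\sigma$ and a top-order input.*

i) *For a sealed partition, all preactivations and outputs are supported on the union of the regions.*

ii) *For a separated partition, the same holds for the outputs $\mathbf x^l_{K-l}$, provided that every $\mathbf H^l_{k,\mathrm u}$ is a multiple of the identity.*

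The proof is in Appendix A.1. Swapping two core vertices reverses every simplex of $C$. An odd network therefore keeps the signal antisymmetric in the core, and such a signal vanishes on any simplex that misses two core vertices. Data on low orders cannot remove this obstruction until it has climbed to the confined signal.

**Corollary 4.3 (Delay).** *Suppose the regions of a sealed partition contain only simplices of order at least $k_0$. Allow arbitrary additional inputs on orders $0,\dots,j$, where $j<k_0$. If $\sigma$ is odd and $L<2k_0-j$, then $\mathbf x_0^L$ does not depend on the top-order input.*

## 5 Propagation Analysis

In this section the input is generic on an arbitrary order $j$. The proofs are in Appendix B.

**Lemma 5.1 (Output Span).** *Let $l\ge1$.*

i) *The space $\mathcal W_k^l$ contains each of*
$$\mathcal W_k^{l-1},\quad \mathbf L_{k,\mathrm u}\mathcal W_k^{l-1},\quad \mathbf B_k^\top\mathcal W_{k-1}^{l-1},\quad \mathbf B_{k+1}\mathcal W_{k+1}^{l-1},\quad \mathbf L_{k,\mathrm u}\mathbf B_{k+1}\mathcal W_{k+1}^{l-1}.$$

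ii) *If $\mathbf y_1,\dots,\mathbf y_r\in\mathcal W_k^l$ and $\phi:\mathbb R^r\to\mathbb R$ is any odd function, then the entrywise image $\phi(\mathbf y_1,\dots,\mathbf y_r)$ lies in $\mathcal W_k^l$.*

**Proposition 5.2 (Propagation Rules).**

- **R0.** *A common face or coface of two distinct $j$-simplices is resolved at layer $1$.*
- **R1.** *A common face or coface of two distinct simplices resolved at layer $l$ is resolved at layer $l+1$.*
- **R2.** *If $s$ is resolved at layer $l$, and a face $t$ of $s$ differs in degree from all other faces of $s$, then $t$ is resolved at layer $l+1$.*

**Corollary 5.3.** *If $j<K$, then every simplex of order $k\neq j$ is resolved at layer $|k-j|$.*

So only top-order inputs can get stuck. Among the three rules, only R2 uses the filter $\mathbf H_{k,\mathrm u}$.

**Example.** Let $K=3$ and $\mathcal F=\{1234,2345\}$. The core is $234$, so the nodes are silent. Now add $3467$. The partition $\{1234,2345\},\{3467\}$ is separated, so three layers with unfiltered projections still give zero on the nodes. However, R0 resolves $234$, whose edges $23,24,34$ now have degrees $3,3,5$. Rule R2 resolves $34$, and the basic SCCNN reaches the nodes on time.

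## 6 Threshold Analysis

The last example is the smallest case of the configuration that governs random SCs.

**Definition 6.1 (Ladder).** A *ladder of length $m\le K$* consists of $F_0,\dots,F_{m-1}\in\mathcal F$ such that, with $s_0=F_0$, each set
$$s_i=F_i\cap(F_0\cup\dots\cup F_{i-1}),\qquad 1\le i<m,$$
is a face of $s_{i-1}$.

Thus $s_i=F_0\cap\dots\cap F_i$ has $K+1-i$ vertices, and $F_i$ brings $i$ new vertices for $i\ge1$. The ladder has $m\gamma_m$ vertices, where
$$\gamma_m=\frac{K+1}{m}+\frac{m-1}{2}.$$
Let $\mu$ be the least integer with $\binom{\mu+1}{2}\ge K+1$. Since $\gamma_{m+1}-\gamma_m=\frac12-\frac{K+1}{m(m+1)}$, the sequence $\gamma_m$ decreases strictly up to $m=\mu$ and does not decrease afterwards. Hence
$$\alpha_K=\gamma_\mu,\qquad \mu-1<\alpha_K\le\mu,\qquad 2\le\mu\le K.\tag{3}$$

*Table 1. Critical exponents for reaching the nodes.*

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
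|---|---|---|---|---|---|---|---|---|
| $\mu$ | 2 | 3 | 3 | 3 | 4 | 4 | 4 | 4 |
| $\alpha_K$ | 2 | 7/3 | 8/3 | 3 | 13/4 | 7/2 | 15/4 | 4 |

**Theorem 6.2 (Thresholds).** *Let $1\le m\le K$ and $\theta_m=\gamma_{\min(m,\mu)}$. In $\mathcal S_K(n,cn^{-\alpha})$:*

i) *If $\alpha>\theta_m$, then whp all orders $k\le K-m$ are silent.*

ii) *If $\alpha<\theta_m$ and $\alpha\notin\mathbb Z$, then whp order $K-m$ is reached on time.*

So no increase in depth, width or filter degree improves on the exponent attained by the basic SCCNN at minimal depth. The thresholds stop moving at $m=\mu$, where the signal spreads to the whole SC.

**Theorem 6.3 (All or Nothing).** *Let $\alpha\notin\mathbb Z$. There is $L_0=L_0(K,\alpha)$ such that whp $\mathcal S_K(n,cn^{-\alpha})$ satisfies one of the following.*

a) *It contains a ladder of length $\mu$, every order is reached on time, and every simplex is resolved at layer $L_0$.*

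b) *It contains no such ladder, and all orders $k\le K-\mu$ are silent.*

*The probability of* a) *tends to $1$ if $\alpha<\alpha_K$ and to $0$ if $\alpha>\alpha_K$. If $\alpha=\alpha_K$, it tends to*
$$1-\exp(-c^\mu/A_K),\qquad A_K=2\,(K+2-\mu)!\prod_{i=1}^{\mu-1}i!.$$

For example, with tetrahedra at $p=cn^{-7/3}$ the limit is $1-e^{-c^3/8}$.

**Theorem 6.4 (Unfiltered Projections).** *Restrict every $\mathbf H^l_{k,\mathrm u}$ to a multiple of the identity, as in Bunch et al. (2020), and let $1\le m\le K$.*

i) *If $\alpha>1+K/m$, then whp $\mathbf x^m_{K-m}=\mathbf 0$ for all such networks with odd $\sigma$ and all top-order inputs.*

ii) *If $\alpha<1+K/m$, then whp the restricted basic SCCNN reaches order $K-m$ on time.*

The three theorems are proved in Appendix C. We draw three consequences.

First, the filters matter. To reach the nodes in $K$ layers, unfiltered projections need about $n^{K-1}$ top simplices. The SCCNN needs about $n^{K+1-\alpha_K}=n^{K-\sqrt{2K}+O(1)}$.

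Second, silence is not caused by poor connectivity or by equivariance itself. For $K\ge4$ and $\alpha_K<\alpha<K-1$, whp every pair of vertices is an edge and yet the nodes are silent. The map $\mathbf x\mapsto|\mathbf B_1|\cdots|\mathbf B_K|\,|\mathbf x|$, with entrywise absolute values, has both equivariances and is nonzero for every $\mathbf x\ne\mathbf 0$.

Third, for large $K$, node features do not restore the $K$-layer rule. If $\alpha>\alpha_K$, the proof of Theorem 6.2 gives whp a sealed partition with $k_0=K-\mu+1$. By Corollary 4.3, even with arbitrary node inputs, the node output ignores the top-order data unless $L\ge2(K-\mu+1)=2K-O(\sqrt K)$.

## 7 Conclusion

On pure SCs, an SCCNN with an odd analytic nonlinearity transmits data from every order below the top, as long as it is not a polynomial. For top-order data on random SCs, transmission to the nodes has the critical exponent $\alpha_K$. On the sparse side the signal stops within $O(\sqrt K)$ orders of the top. On the dense side every simplex is resolved.

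Three limitations remain. The positive parts of Theorems 6.2 and 6.3 exclude integer $\alpha$. The positive results concern non-vanishing and span, and give no lower bound on magnitudes. The negative results do not cover non-odd nonlinearities or inputs present on all orders.

# Supplementary Material

Appendices A, B and C contain the proofs for Sections 4, 5 and 6. We drop the subscript of $\mathbf B$ when the order is clear.

## A Symmetry Analysis

### A.1 Proof of Proposition 4.2

A permutation $\pi$ of $\kappa(C)$ maps each member of $C$ to itself as a set, so it is an automorphism of $\langle C\rangle$. It acts on the signals of $\langle C\rangle$ by $[v_0,\dots,v_k]\mapsto[\pi v_0,\dots,\pi v_k]$. This action is by signed permutation matrices and commutes with the boundary matrices of $\langle C\rangle$. Hence it also commutes with their transposes and with every odd $\sigma$.

Let $\mathcal Z(C)$ be the space of signals, on all orders, that are supported on $\langle C\rangle$ and satisfy $\pi\mathbf z=\operatorname{sgn}(\pi)\mathbf z$ for all such $\pi$. It contains $\mathbf e_F$ for each $F\in C$. If $t$ misses two core vertices, their transposition fixes the oriented simplex $t$, so $z_t=-z_t=0$. Thus $\mathcal Z(C)$ is supported on $\Lambda(C)$.

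Let $\mathcal Z=\sum_C\mathcal Z(C)$, summed over the classes. This space contains every top-order input and is preserved by $\mathbf B$. For a separated partition the summands have disjoint supports, so $\sigma$ preserves $\mathcal Z$ too.

At layer $l-1$, all orders below $K-l+1$ vanish. In case ii), each feature of $\mathbf x^l_{K-l}$ is therefore $\sigma$ applied to the boundary of a linear combination of features of $\mathbf x^{l-1}_{K-l+1}$. Induction proves ii).

A sealed partition is separated. Moreover, every member of $\mathcal F$ containing a simplex $t\in\Lambda(C)$ belongs to $C$, so all cofaces of $t$ lie in $\langle C\rangle$. On $\mathcal Z(C)$, the matrices $\mathbf B^\top$ of $\mathcal S$ and of $\langle C\rangle$ therefore agree. Hence every operation in (2) preserves $\mathcal Z$, which proves i). ∎

*Remark.* For a sealed partition, each $t\in\Lambda(C)$ has the same link in $\mathcal S$ as in $\langle C\rangle$. So $\mathcal Z$ is preserved by diagonal weights that depend only on the order of a simplex and the isomorphism type of its link. The silence results thus also hold with the degree normalizations used by Yang & Isufi (2023).

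### A.2 Proof of Corollary 4.3

Let $\mathbf a^l$, $\mathbf b^l$ and $\mathbf z^l$ be the runs on the low-order inputs, on the top-order input, and on both. The preactivations of $\mathbf a^l$ lie on orders at most $j+l$, and those of $\mathbf b^l$ on orders at least $k_0$. By induction, $\mathbf z^l=\mathbf a^l+\mathbf b^l$ as long as $j+l<k_0$.

At layer $k_0-j$ the preactivations still add, so $\mathbf z$ and $\mathbf a$ agree on orders below $k_0$. After $i$ further layers they agree on orders below $k_0-i$. This includes the nodes whenever $i<k_0$. ∎

## B Propagation Analysis

### B.1 Proof of Lemma 5.1

Let $\mathcal Y$ be the span, over all weights, of the order-$k$ preactivations at layer $l$. Setting one weight of that layer to one and the others to zero shows that $\mathcal Y$ contains the spaces listed in i).

Let $\mathcal H\supseteq\mathcal Y$ be the subspace cut out by all relations $z_s=0$, $z_s=z_t$ and $z_s=-z_t$ that hold on $\mathcal Y$. It is closed under odd entrywise functions, so $\mathcal W_k^l\subseteq\mathcal H$. Both claims follow once we prove equality.

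The preactivation is analytic in the weights, and there are finitely many possible relations. So some preactivation $\mathbf y$ satisfies only those relations that hold on all of $\mathcal Y$. Let $\rho_1<\dots<\rho_r$ be the nonzero magnitudes of its entries. Let $\mathbf h_i$ equal $\operatorname{sgn}(\mathbf y)$ on the entries of magnitude $\rho_i$, and zero elsewhere. The $\mathbf h_i$ form a basis of $\mathcal H$. Scaling the weights of layer $l$ gives
$$\sigma(\lambda\mathbf y)=\sum_i\sigma(\lambda\rho_i)\mathbf h_i\in\mathcal W_k^l\qquad\text{for all }\lambda\in\mathbb R.$$

If these vectors did not span $\mathcal H$, we would have $\sum_ia_i\sigma(\lambda\rho_i)\equiv0$ for some $\mathbf a\ne\mathbf 0$. Since $\sigma$ has infinitely many nonzero Taylor coefficients, $\sum_ia_i\rho_i^b=0$ for infinitely many integers $b$. This is impossible, because the largest $\rho_i$ with $a_i\neq0$ eventually dominates. ∎

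### B.2 Proofs of Proposition 5.2 and Corollary 5.3

Two distinct simplices of equal order have at most one common face and at most one common coface.

**R0.** Let $\mathbf x$ be the input and let $\mathbf y$ be $\mathbf B\mathbf x$ or $\mathbf B^\top\mathbf x$, as appropriate. The matrix row of the simplex $t$ in question has at least two nonzero entries. It therefore differs from every other row, even up to sign. By genericity, $|y_t|$ is nonzero and is the magnitude of no other entry. An odd function extracts $\mathbf e_t$.

**R1.** If $t$ is the common face of $s$ and $s'$, then $\mathbf B\mathbf e_s\odot\mathbf B\mathbf e_s\odot\mathbf B\mathbf e_{s'}=\pm\mathbf e_t$. For a common coface, use $\mathbf B^\top$.

**R2.** Both $\mathbf y=\mathbf B\mathbf e_s$ and $\mathbf y'=\mathbf B\mathbf B^\top\mathbf B\mathbf e_s$ lie in the span at layer $l+1$. For each face $t'$ of $s$,
$$y'_{t'}=\sum_{s'\text{ coface of }t'}B_{t's'}\langle\mathbf B\mathbf e_{s'},\mathbf B\mathbf e_s\rangle=(|s|+\deg t'-1)\,y_{t'},$$
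because the inner product is $|s|$ for $s'=s$ and $B_{t's'}B_{t's}$ otherwise. The odd function $\phi(a,b)=a\cdot\mathbf 1[b=(|s|+\deg t-1)a]$ gives $\phi(\mathbf y,\mathbf y')=\pm\mathbf e_t$.

For the corollary, every simplex of positive order has at least two faces. By purity, every simplex of order at most $K-2$ has at least two cofaces. Apply R0 once and then R1 repeatedly. ∎

The proofs of R0 and R1, and of Lemma 5.1 without its last listed space, also hold with unfiltered projections.

## C Threshold Analysis

### C.1 Probabilistic Tools

Besides the Markov, Chebyshev and Chernoff inequalities, we use four standard facts. In T1 and T2, $X$ counts the occurring events $E_a$, each of which says that a given set of independent trials all succeed. We write $a\sim b$ if the two sets intersect, allowing $a=b$.

- **T1** (Janson et al., 2000). $\Pr(X=0)\le\exp\big(-(\mathbb EX)^2/(2\sum_{a\sim b}\Pr(E_a\cap E_b))\big)$.
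- **T2** (Arratia et al., 1989). $|\Pr(X=0)-e^{-\mathbb EX}|\le\sum_{a\sim b}\Pr(E_a)\Pr(E_b)+\sum_{a\sim b,\,a\ne b}\Pr(E_a\cap E_b)$.
- **T3** (McDiarmid, 1998). Let $Y$ be a function of independent trials with $\nu$ expected successes, such that changing one trial changes $Y$ by at most $b$. Then $\Pr(Y\ge\mathbb EY+\lambda)\le\exp(-\lambda^2/(2b^2\nu+2b\lambda/3))$.
- **T4.** A binomial variable $R$ with success probability $p\le1/2$ has atoms of size $O((\mathbb ER)^{-1/2})$. It is within total variation distance $p$ of a Poisson variable (Barbour & Hall, 1984), so $\Pr(R=i)\le e^{-1}+p$ for $i\ge1$.

**Lemma C.1 (Covering).** *Let $\mathcal E$ be a nonempty family of sets, each meeting a set $\Omega$, that is invariant under permutations of $\Omega$. Select its members independently with probability $p$, and let $R$ be the number selected. Fix $A\subseteq\Omega$. Let $X$ count the points of $\Omega$ that lie in $A$ or in a selected set. For $j\le|\Omega|/4$,*
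$$\Pr(X=j)\le\tfrac43\max_i\Pr(R=i).$$
*If $j>|A|$, the maximum can be restricted to $i\ge1$.*

*Proof.* Order $\mathcal E$ uniformly at random, independently of $R$, and select the first $R$ sets. Let $A_i$ be the part of $\Omega$ covered by $A$ and the first $i$ sets.

A uniform point of $e\cap\Omega$, for a uniform $e\in\mathcal E$, is uniform in $\Omega$. So if $|A_i|\le|\Omega|/4$, at most a quarter of the members satisfy $e\cap\Omega\subseteq A_i$. All sets already used are among them, so the next set enlarges $A_i$ with conditional probability at least $3/4$. Hence $\sum_i\Pr(|A_i|=j)\le4/3$. Now use $\Pr(X=j)=\sum_i\Pr(R=i)\Pr(|A_i|=j)$. ∎

### C.2 Step I: Counting Ladders

Let $X_r$ be the number of subfamilies of $\mathcal F$ that form a ladder of length $r$. All such ladders are isomorphic, and $\mathbb EX_r=\Theta(n^{r(\gamma_r-\alpha)})$. Any $j\ge1$ members of a ladder span at least $K+1+\binom j2=j\gamma_j$ vertices. So pairs of ladders sharing exactly $j$ members contribute
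$$O\big((\mathbb EX_r)^2\,n^{-j(\gamma_j-\alpha)}\big)$$
to $\mathbb EX_r^2$. There are three consequences.

1) If $\alpha>\gamma_r$, then $X_r=0$ whp.

2) If $\alpha<\gamma_j$ for all $j\le r$, then $X_r>\mathbb EX_r/2$ whp, by Chebyshev's inequality.

3) If $\alpha=\gamma_\mu$, then $\alpha<\gamma_j$ for all $j<\mu$. Both sums in T2 are $o(1)$, so $\Pr(X_\mu=0)=e^{-\mathbb EX_\mu}+o(1)$.

In the last case $\mathbb EX_\mu\to c^\mu/A_K$, because $A_K$ counts the automorphisms of the ladder. Indeed, $F_0$ has one vertex lying in no other member, and $F_i$ has $i$ such private vertices for $i\ge1$. An automorphism can therefore only exchange $F_0$ with $F_1$, permute the private vertices of each member, and permute the $K+2-\mu$ core vertices. All these choices occur.

### C.3 Step II: Silence Without Ladders

Define the *cost* of a nonempty $C\subseteq\mathcal F$ by
$$\psi(C)=\alpha|C|-|V(C)|+K+1.$$
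The expected number of copies of $C$ is $O(n^{K+1-\psi(C)})$. So for each fixed $M$, whp
$$\psi(C)\le K+1\quad\text{for all }C\subseteq\mathcal F\text{ with }1\le|C|\le2M.\tag{4}$$
For disjoint $C$ and $C'$,
$$\psi(C\cup C')=\psi(C)+\psi(C')+|V(C)\cap V(C')|-(K+1).\tag{5}$$

**Lemma C.2.** *Let $m\le\mu$ and $\alpha\ge\gamma_m$. Whp, either $\mathcal F$ contains a ladder of length $m$, or it has a sealed partition whose drops are all at most $m-1$. In the latter case all orders $k\le K-m$ are silent.*

*Proof.* If $m=1$ and there is no ladder, then $\mathcal F$ is empty. So let $m\ge2$. By (3), $\epsilon:=\alpha-m+1>0$. Assume (4) with $M=\lceil(K+1)/\epsilon\rceil$, and assume there is no ladder of length $m$. Put
$$g(d)=\sum_{i=0}^{d-1}(\alpha-i)_+,\qquad\text{so that}\quad g(m)=m\alpha-\binom m2\ge K+1.$$

Start from the partition into singletons. While two classes satisfy $\Lambda(C)\cap\langle C'\rangle\ne\emptyset$, merge them. The final partition is sealed. We show that every class formed along the way satisfies:

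a) $\psi(C)\ge g(d(C))$, with equality only if $C$ is a ladder of length $d(C)$;

b) $\psi(C)\ge m-1+\epsilon|C|$;

c) $|C|\le M$ and $d(C)\le m-1$.

Singletons have $\psi=\alpha$ and $d=1$, so they satisfy all three. Consider a merge $C''=C\cup C'$, caused by some $t\in\Lambda(C)$ with $t\subseteq F'\in C'$. We mark the quantities of the three classes by the corresponding primes.

**1. Cost and drop.** The simplex $F'$ contains at least $|\kappa|-1=K+1-d$ vertices of $\kappa$. So (5) gives $\psi''\ge\psi+\psi'-d$. Exactly $d'-1$ vertices of $F'$ lie outside $\kappa'$, so $|\kappa''|\ge|\kappa|-d'$. That is, $d''\le d+d'$. Since $d<\alpha$,
$$g(d)+g(d')-d-g(d+d')=\sum_{i=1}^{d'-1}\big[(\alpha-i)_+-(\alpha-d-i)_+\big]\ge0.$$
This is strict if $d'\ge2$, because $\alpha>1$. Therefore
$$\psi''\ge\psi+\psi'-d\ge g(d)+g(d')-d\ge g(d+d')\ge g(d'').\tag{6}$$

**2. Equality.** Suppose all of (6) are equalities. The third gives $d'=1$, so $C'=\{F'\}$. The second shows that $C$ is a ladder of length $d$. The first gives $|F'\cap V(C)|=|\kappa|-1$, so $F'\cap V(C)$ is a face of $\kappa$. Hence $C''$ is a ladder of length $d+1=d''$. This proves a).

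**3. Size.** Property b) follows from $\psi''\ge\psi+\psi'-d$ and $d\le m-1$. As $|C''|\le2M$, (4) gives $\psi''\le K+1$, and then b) gives $|C''|\le M$. If $d''\ge m$, then
$$K+1\ge\psi''\ge g(d'')\ge g(m)\ge K+1.$$
By a), $C''$ would contain a ladder of length $m$, contrary to assumption. This proves c).

The final assertion follows from Proposition 4.2. ∎

### C.4 Step III: Descent Along a Ladder

In Steps III and IV, let $\alpha\notin\mathbb Z$, $q=\lfloor\alpha\rfloor$ and $\delta=q+1-\alpha\in(0,1)$. Call a ladder of length $r\le\min(q+1,K)$ *good* if:

- **G1.** For $1\le i<r$, no member of $\mathcal F$ outside the ladder contains a face of $s_{i-1}$.
- **G2.** If $r=q+1$, the faces of $s_q$ have pairwise distinct degrees, all at least two.

**Lemma C.3.** *Conditional on being present, a given ladder of such a length is good with probability $1-o(1)$.*

*Proof.* A face of $s_{i-1}$ lies in $O(n^i)$ possible $K$-simplices, and $n^ip\to0$ for $i\le q$. This gives G1.

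For G2, fix a face $t$ of $s_q$ and let $\Omega$ be the set of vertices outside the ladder. Let $\mathcal E$ consist of the sets $t\cup e$ with $e\subseteq\Omega$ and $|e|=q+1$. Condition on all $(K+1)$-sets outside $\mathcal E$. No member of $\mathcal E$ contains another face of $s_q$, so the degrees of those faces are now fixed.

By (1), $\deg t$ is a constant plus a variable $X$ as in Lemma C.1, with $\mathbb ER=\Theta(n^\delta)$. It must avoid at most $K+1$ values. Each value $X=j\le|\Omega|/4$ has probability $O(n^{-\delta/2})$. Before the last conditioning, $\mathbb EX=O(n^\delta)$, so $\Pr(X>|\Omega|/4)=o(1)$. A union bound over $t$ finishes the proof. ∎

**Lemma C.4.** *If there is a good ladder of length $r$, then order $K-r$ is reached on time. If $r=q+1$, then every nonempty $t\subsetneq s_q$ is resolved at layer $K+1-|t|$, so all orders are reached on time.*

*Proof.* We first show that $s_i$ is resolved at layer $i$ for $1\le i<r$. For $i=1$ this is R0. For larger $i$, G1 implies that the members of $\mathcal F$ containing $s_i$ are $F_0,\dots,F_i$. Those containing any other face of $s_{i-1}$ are $F_0,\dots,F_{i-1}$. By (1), $\deg s_i$ exceeds the degree of each other face by $i$, so R2 applies.

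For $r\ge2$, it follows that $\mathcal W^r_{K-r}$ contains $\mathbf B\mathbf e_{s_{r-1}}\ne\mathbf 0$. For $r=1$, the boundary of a generic input is nonzero.

Let $r=q+1$. By G2, all faces of $s_q$ are resolved at layer $q+1$, using R2 if $q\ge1$ and R0 if $q=0$. Every smaller nonempty subset of $s_q$ is a common face of two proper subsets of $s_q$. Induction with R1 completes the proof. ∎

### C.5 Step IV: Resolving Every Simplex

Assume $q\le K-1$. For a set $u$ of $K-q-1$ vertices, possibly empty, call a $(q+2)$-set $e$ disjoint from $u$ *present* if $u\cup e\in\mathcal F$. Let $G_u$ be the graph on the vertices outside $u$ that joins two vertices when a present set contains both. Write $\Gamma(v)$ for the neighbourhood of $v$, and $\Gamma[v]=\Gamma(v)\cup\{v\}$.

Given a root $o$, define for $z\notin\Gamma[o]$
$$\chi(z)=|\Gamma(z)\cap\Gamma(o)|,\qquad \eta(z)=|\{z'\in\Gamma(z)\setminus\Gamma[o]:\chi(z')\ne\chi(z)\}|.$$
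The *signature* of $v\in\Gamma(o)$ is the multiset of pairs $(\chi(z),\eta(z))$ over $z\in\Gamma(v)\setminus\Gamma[o]$.

**Lemma C.5.** *Whp, every $G_u$ has diameter at most $\ell=\lfloor1/\delta\rfloor+1$, and for every root $o$ the vertices of $\Gamma(o)$ have pairwise distinct signatures.*

*Proof.* Call an event *negligible* if its probability decays faster than every power of $n$. A union of polynomially many such events, with uniform bounds, is negligible. So we may fix $u$ and the vertices involved. By Chernoff's inequality, all degrees of $G_u$ are $O(n^\delta)$ outside a negligible event.

**1. Diameter.** Give each $(q+2)$-set one independent coin for each of its pairs. Choose their bias $p_0$ so that $(1-p_0)^{\binom{q+2}{2}}=1-p$, and declare the set present if one of its coins succeeds. The pairs that own a successful coin form a binomial random graph inside $G_u$, with edge probability $\Theta(n^{\delta-1})$.

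In this graph, the expected number of paths of length $\ell$ between two given vertices is $\nu=\Theta(n^{\ell\delta-1})$, a positive power of $n$. Two such paths sharing $j<\ell$ edges share at least $j$ internal vertices. So the sum in T1 is $\nu+O(\nu^2n^{-\delta})$, and the absence of a path is negligible.

**2. Level sets.** Condition on the sets containing $o$, with $1\le|\Gamma(o)|=O(n^\delta)$. For $z\notin\Gamma[o]$, apply Lemma C.1 with $\Omega=\Gamma(o)$ and $A=\emptyset$ to the sets that contain $z$, avoid $o$ and meet $\Omega$. With T4, this gives $\Pr(\chi(z)=j)\le2/3$ for $1\le j\le|\Omega|/4$ and large $n$. The same bound holds for larger $j$ by Markov's inequality, since $\mathbb E\chi(z)=o(|\Omega|)$.

Hence $\mathbb E|\chi^{-1}(j)|\le2n/3$ for $j\ge1$. This size depends only on the sets meeting $\Gamma(o)$, of which $O(n^{2\delta})$ are expected to be present. Each changes it by at most $q+1$. By T3, outside a negligible event,
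$$|\chi^{-1}(j)|\le3n/4\quad\text{for all }j\ge1.\tag{7}$$

**3. Signatures.** Fix distinct $o,v,w$ and an integer $M$. After exposing the sets that contain $o$ or $w$, the sets formed by $v$ and $q+1$ other vertices outside $\Gamma[o]\cup\Gamma[w]$ are still unexposed. By Chernoff's inequality, $\Theta(n^\delta)$ of them are present. So, outside a negligible event, $\Gamma(v)\setminus(\Gamma[o]\cup\Gamma[w])$ has at least $M$ elements. Let $a_1,\dots,a_M$ be the smallest ones.

Now condition on the sets containing $o$, and then on all sets meeting $\Gamma[o]$. Suppose $v,w\in\Gamma(o)$. This conditioning determines $\chi$, the $a_i$, and $U=\Gamma[o]\cup\Gamma[v]\cup\Gamma[w]$. Since $\chi(a_i)\ge1$, by (7) we may assume that each set
$$\Omega_i=\{z\notin u\cup U:\chi(z)\neq\chi(a_i)\}$$
has at least $n/5$ elements.

Let $\mathcal E_i$ consist of the sets formed by $a_i$ and $q+1$ vertices of $\Omega_i$. These families are disjoint and unexposed. Condition on all remaining sets outside them. Then $\eta$ is fixed on $U\setminus\Gamma[o]$ except at the $a_i$. In particular, the signature of $w$ is fixed. Moreover, $\eta(a_i)$ is a constant plus $Y_i=|\Gamma(a_i)\cap\Omega_i|$, and the $Y_i$ are independent.

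At most $M!$ vectors $(Y_1,\dots,Y_M)$ make the two signatures equal. By Lemma C.1, each such vector with all $Y_i\le|\Omega_i|/4$ has probability $O(n^{-M\delta/2})$. The other vectors violate the degree bound. As $M$ is arbitrary, equality of the signatures is negligible. ∎

**Lemma C.6.** *Suppose the conclusion of Lemma C.5 holds and there is a good ladder of length $q+1$. Then every simplex is resolved at layer $L_0=3K+5\ell$.*

*Proof.* Write a face of $s_q$ as $u\cup\{o\}$ with $o\notin u$. By Lemma C.4, all its nonempty subsets are resolved at layer $K$. Since $G_u$ is connected, $u\cup\{v\}$ is a simplex for every $v\notin u$.

**1. Signals on the link.** Fix an ordering of $u$. Let $\mathcal A^l$ be the space of functions $f$ on the vertices of $G_u$ such that $\sum_vf(v)[v,u]\in\mathcal W^l_{|u|}$. These spaces increase with $l$ and are closed under odd entrywise functions. The space $\mathcal A^K$ contains $\mathbf 1_{\{o\}}$.

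We have $\mathbf B^\top[v,u]=\sum_{w\in\Gamma(v)}[w,v,u]$. Hence
$$\mathbf B\mathbf B^\top[v,u]=\sum_{w\in\Gamma(v)}\big([v,u]-[w,u]\big)+(\text{simplices not containing }u).$$
If $u=\emptyset$, the last terms are absent. Otherwise they are removed by multiplying entrywise with $\mathbf B^\top\mathbf e_u\odot\mathbf B^\top\mathbf e_u$. By Lemma 5.1, the graph Laplacian $\mathbf L_G$ of $G_u$ therefore maps $\mathcal A^l$ into $\mathcal A^{l+1}$ for $l\ge K$.

**2. Refinement.** The vector $(\mathbf I-\mathbf L_G/n)^\ell\mathbf 1_{\{o\}}$ is strictly positive. Taking its sign shows that $\mathbf 1\in\mathcal A^{K+\ell}$. From this layer on, $\mathcal A^l$ is closed under all entrywise functions, since any function of $\mathbf y$ extends to an odd function of $(1,\mathbf y)$.

If disjoint sets $S,S'$ have indicators in $\mathcal A^l$, then $-\mathbf 1_S\odot\mathbf L_G\mathbf 1_{S'}\in\mathcal A^{l+1}$. This function counts the neighbours in $S'$ of each vertex of $S$. Starting from $\mathbf 1_{\{o\}}$, four such rounds yield in turn $\Gamma(o)$, the level sets of $\chi$, those of $(\chi,\eta)$, and the signatures. So they yield the indicator of each neighbour of $o$.

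Repeat this with all those neighbours as roots, and so on. By the diameter bound, every $u\cup\{v\}$ is resolved at layer $K+5\ell$.

**3. All orders.** Choose a chain $\emptyset=u_0\subset u_1\subset\dots\subset u$ with $|u_i|=i$, and let $v\notin u$. Suppose $u_i\cup\{v\}$ is resolved, with $i\ge1$. Restrict its boundary to the simplices containing $u_{i-1}$, as in part 1. The result is $\pm\mathbf e_{u_i}\pm\mathbf e_{u_{i-1}\cup\{v\}}$. Since $u_i$ is resolved, $u_{i-1}\cup\{v\}$ is resolved one layer later.

Thus all nodes are resolved at layer $2K+5\ell$. Rule R1 for cofaces resolves all other simplices within $K$ further layers. ∎

### C.6 Proofs of Theorems 6.2 and 6.3

*Theorem 6.2.* For i), Step I shows that whp there is no ladder of length $\min(m,\mu)$. Apply Lemma C.2 with that length.

For ii), let $r=\min(m,q+1)$. Since $\theta_m=\min_{j\le m}\gamma_j$, Step I gives $X_r>\mathbb EX_r/2$ whp. By Lemma C.3 and Markov's inequality, whp fewer than $\mathbb EX_r/2$ ladders fail to be good. So a good ladder exists, and Lemma C.4 applies. ∎

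*Theorem 6.3.* If $\alpha>\alpha_K$, then b) holds whp by Step I and Lemma C.2.

If $\alpha<\alpha_K$, then $q+1\le\mu\le K$ by (3). Whp there is a ladder of length $\mu$ and, as above, a good ladder of length $q+1$. Lemmas C.4–C.6 give a).

If $\alpha=\alpha_K$, then $q+1=\mu$ and $\mathbb EX_\mu$ is bounded. By Lemma C.3, whp every ladder of length $\mu$ is good. So whp a) holds when $X_\mu>0$, by Lemmas C.4–C.6, and b) holds when $X_\mu=0$, by Lemma C.2. Step I gives the limiting probability. ∎

### C.7 Proof of Theorem 6.4

**Part i).** Here $\alpha>2$. Start from singletons and merge two classes whenever their regions intersect. The final partition is separated. Let $\psi_a$ be the cost with $a$ in place of $\alpha$. We claim that every class formed satisfies
$$\psi_a(C)\ge(a-1)\,d(C)+1\qquad\text{for all }a\ge2.\tag{8}$$

Singletons give equality. For a merge caused by $t\in\Lambda(C)\cap\Lambda(C')$, put $\tau=K+1-|t|$. Then $\tau\ge1$, because the classes are disjoint. By (5), $\psi_a''\ge\psi_a+\psi_a'-\tau$. Also $|\kappa\cup\kappa'|\le|t|+2$, which gives $d''\le d+d'+1-\tau$. Therefore
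$$\psi_a''-(a-1)d''-1\ge(\tau-1)(a-2)\ge0,$$
which proves (8).

Taking $a=2$ yields $\psi(C)=\psi_2(C)+(\alpha-2)|C|>(\alpha-2)|C|$. Assume (4) with $M=\lceil(K+1)/(\alpha-2)\rceil$. By induction over the merges, every class has at most $M$ members and cost at most $K+1$. Then (8) with $a=\alpha$ gives $d(C)\le K/(\alpha-1)<m$. Proposition 4.2 ii) shows that $\mathbf x^m_{K-m}=\mathbf 0$.

**Part ii).** Consider the strip $F_i=\{v_i,\dots,v_{i+K}\}$ for $0\le i<m$. Any $j\ge1$ of its members span at least $K+j>\alpha j$ vertices. The second-moment bound of Step I therefore shows that whp $\mathcal F$ contains a copy.

For $m=1$, the boundary of a generic input is nonzero. For $m\ge2$, rules R0 and R1 resolve $F_i\cap\dots\cap F_{i+l}$ at layer $l$, whenever $l\ge1$ and $i+l<m$. In particular, $\{v_{m-1},\dots,v_K\}$ is resolved at layer $m-1$. Its boundary is a nonzero vector in the span at order $K-m$ and layer $m$. ∎
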